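\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Inn}{\operatorname{Inn}}

\begin{document}
\title{Hidden Symmetries of Quasi-Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
If a quasi-value of finite cooperative games is required to be symmetric under a group $G\leq S_n$, it may be forced to be symmetric under a larger group $G^*$. We prove that, for every $G$, the index of $G$ in $G^*$ has the form $2^a3^b$. The composition factors of $G^*$ arise from those of $G$ by adding groups of order $2$ or $3$ and by replacing some copies of $A_5$ with $A_6$. In particular, $G^*$ is solvable if $G$ is. We also list all primitive groups with $G^*\neq G$.

The main tool is a classification of the coset actions on $H/G$, where $H$ is any finite permutation group and $G$ is a maximal subgroup with the same orbits on subsets.
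\end{abstract}

\section{Introduction}
The Shapley value~\cite{Shapley} is characterized by linearity, efficiency, the null-player property and symmetry. Operators that satisfy the first three axioms are called quasi-values~\cite{GM}. Kubena and Franek~\cite{KF} imposed symmetry only under a group $G$ of permutations of the $n$ players. They found that two kinds of proper subgroups of $S_n$ still single out the Shapley value: $A_n$ for $n>3$, and the exotic copy $PGL(2,5)$ of $S_5$ in $S_6$. For these groups the axioms imply more symmetry than was assumed.

We ask which symmetries the axioms imply for an arbitrary $G$. Let $G^*$ be the group of permutations under which all $G$-symmetric quasi-values are symmetric. We call the elements of $G^*\setminus G$ \emph{hidden symmetries}. A group has none exactly if it is the full symmetry group of some quasi-value. The theorem of Kubena and Franek describes the case $G^*=S_n$, where the index $|G^*:G|$ is $1$, $2$ or $6$. There are other cases. For example, symmetry under $PSL(2,8)$ on nine players forces symmetry under the automorphisms of the field $\F_8$.

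Our main result holds for all finite permutation groups, transitive or not. If we climb from $G$ to $G^*$ through maximal subgroups, then each step is either affine over $\F_2$ or $\F_3$, or it comes from the exotic group acting on blocks of six players. It follows that $|G^*:G|=2^a3^b$, and all such numbers occur. For primitive $G$ we determine $G^*$ explicitly. We do not list all imprimitive groups with hidden symmetries; the examples show that they involve arbitrary irreducible linear groups over $\F_2$ and $\F_3$.

The problem is related to \emph{orbit equivalence}, the study of groups with the same orbits on subsets~\cite{Inglis,SW}. Seress~\cite{Seress} classified the primitive orbit equivalent pairs, and special imprimitive classes were treated in~\cite{SY,DVS}. Horv\'ath, Makay, P\"oschel and Waldhauser~\cite{HMPW} studied the analogue for $k$-colourings, for primitive groups and for $k$ close to $n$. We extend the theorem of Seress to a classification of the coset actions of all minimal orbit equivalent extensions. It shows that the index of any orbit equivalent pair has no prime divisor above $5$, and that for three or more colours the index is a power of $2$.

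The closest results for general groups concern set stabilizers. Dolfi~\cite{Dolfi} showed that a solvable group has a set stabilizer of order $2^a3^b$, which gives our statement on the index if $G^*$ is already known to be solvable. Sabatini~\cite{Sabatini} showed that every group has a set stabilizer whose nonalternating composition factors have bounded order. We use a theorem of Babai~\cite{Babai} on simple quotients, and the device of colouring blocks by a set and its complement, which goes back to Gluck~\cite{Gluck}. Through the cited results, our proofs depend on the classification of finite simple groups.

Section 2 fixes the notation and states two theorems of Seress. In Section 3 we describe $G^*$ and prove the main results. Section 4 shows that they are sharp and gives applications to orbit equivalence. The group-theoretic classification behind them is proved in the Appendix.

\section{Definitions and notation}
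\subsection{Cooperative games}
Let $\Omega$ be a set of $n$ players. A \emph{game} is a map $v:2^\Omega\to\R$ with $v(\emptyset)=0$. A \emph{quasi-value} is a linear map $\varphi$ from games to $\R^\Omega$ such that $\sum_i\varphi_i(v)=v(\Omega)$, and $\varphi_i(v)=0$ whenever $v(R\cup\{i\})=v(R)$ for all $R$. A permutation $\sigma$ is a \emph{symmetry} of $\varphi$ if $\varphi_{\sigma i}(\sigma v)=\varphi_i(v)$ for all $i$ and $v$, where $(\sigma v)(R)=v(\sigma^{-1}R)$. For $G\leq S_\Omega$, let $\A_G$ be the affine space of quasi-values for which all elements of $G$ are symmetries.

\begin{definition}
$G^*$ is the group of permutations that are symmetries of every $\varphi\in\A_G$.
\end{definition}

Let $X=\{(i,R): i\in R\subseteq\Omega\}$ be the set of \emph{pointed coalitions}. Let $u_R$ be the game equal to $1$ on the supersets of $R$ and to $0$ elsewhere. By~\cite[Lemma 1]{KF}, the numbers $a_{iR}=\varphi_i(u_R)$ identify $\A_G$ with the set of $G$-invariant functions on $X$ such that $\sum_{i\in R}a_{iR}=1$ for all $R\neq\emptyset$. The Shapley value is given by $a_{iR}=1/|R|$.

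\subsection{Group theory}
All groups and sets are finite. For a permutation group $K$, we write $K_R$ and $K_{(R)}$ for the setwise and pointwise stabilizers of $R$. Several subscripts denote an intersection of stabilizers, and $K^\Delta$ is the group induced on $\Delta$. A set $R$ is \emph{regular} if $K_R=1$. A \emph{block} is a nonempty subset of an orbit whose images are pairwise equal or disjoint. The last term of the derived series of $K$ is $K^\infty$.

For $G\leq H\leq S_\Omega$, we write $G\sim H$ if the two groups have the same orbits on subsets, and $G\approx H$ if they have the same orbits on $X$. The second relation implies the first. The two orbits of an object $x$ coincide if and only if $H=GH_x$, that is, if and only if $H_x$ is transitive on $H/G$. In that case
\begin{equation}\label{dedekind}
K=(G\cap K)H_x\qquad\text{whenever } H_x\leq K\leq H.
\end{equation}
Both relations pass to the groups induced on an $H$-invariant partition. By (\ref{dedekind}), they also pass to the groups $G_\Delta^\Delta\leq H_\Delta^\Delta$ induced on a block of $H$. If $G\sim H$, then the two groups have the same blocks, so $G$ is primitive if $H$ is.

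\begin{theorem}[Seress \cite{Seress}]\label{regular}
A primitive group of degree $m$ not containing $A_m$ has a regular set, unless it is one of the following, listed by degree:

$5$: $D_{10}$, $AGL(1,5)$;
$6$: $PSL(2,5)$, $PGL(2,5)$;
$7$: $AGL(1,7)$, $GL(3,2)$;
$8$: $A\Gamma L(1,8)$, $PSL(2,7)$, $PGL(2,7)$, $AGL(3,2)$;
$9$: $3^2{:}D_8$, $A\Gamma L(1,9)$, $ASL(2,3)$, $AGL(2,3)$, $PSL(2,8)$, $P\Gamma L(2,8)$;
$10$: $S_5$ and the five groups with socle $PSL(2,9)$;
$11$: $PSL(2,11)$, $M_{11}$;
$12$: $PGL(2,11)$, $M_{11}$, $M_{12}$;
$13$: $PSL(3,3)$;
$14$: $PGL(2,13)$;
$15$: $GL(4,2)$;
$16$: $A\Gamma L(2,4)$, $2^4{:}A_6$, $2^4{:}S_6$, $2^4{:}A_7$, $AGL(4,2)$;
$17$: $PSL(2,16).2$, $P\Gamma L(2,16)$;
$21$: $P\Gamma L(3,4)$;
$22$: $M_{22}$, $M_{22}.2$;
$23$: $M_{23}$;
$24$: $M_{24}$;
$32$: $AGL(5,2)$.
\end{theorem}

The list has the following consequence.
\begin{itemize}
\item[(R)] If $L$ is primitive, nonsolvable and has no regular set, then $L^\infty$ is primitive. It is either simple, or affine of even degree with a simple point stabilizer. In particular, $L$ has just one nonabelian composition factor.
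\end{itemize}

\begin{theorem}[Seress \cite{Seress}; see also {\cite[Theorem 2.3]{HMPW}}]\label{equivalent}
Primitive groups $J<L$ of degree $m$ satisfy $J\sim L$ if and only if, up to conjugacy, both lie in one of these classes:
\begin{itemize}
\item any $m\geq3$: $\{A_m,S_m\}$;
\item $m=5$: $\{C_5,D_{10}\}$, $\{AGL(1,5),S_5\}$;
\item $m=6$: $\{PGL(2,5),S_6\}$;
\item $m=8$: $\{AGL(1,8),A\Gamma L(1,8),AGL(3,2)\}$;
\item $m=9$: $\{AGL(1,9),A\Gamma L(1,9)\}$, $\{ASL(2,3),AGL(2,3)\}$,\\
$\{PSL(2,8),P\Gamma L(2,8),A_9,S_9\}$;
\item $m=10$: $\{PGL(2,9),P\Gamma L(2,9)\}$.
\end{itemize}
\end{theorem}

We call such a pair \emph{exceptional} if $J$ does not contain $L^\infty$. The exceptional pairs are listed below. In each row, $T$ is the nonabelian composition factor of $L$; the subgroup $U<T$ and the prime $p$ will be used later.
\begin{equation}\label{table}
\begin{array}{c|c|c|c|c|c|c}
m&J&L&T&U&|T:U|&p\\ \hline
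5&AGL(1,5)&S_5&A_5&D_{10}&6&5\\
6&PGL(2,5)&S_6&A_6&PSL(2,5)&6&5\\
8&AGL(1,8),\ A\Gamma L(1,8)&AGL(3,2)&GL(3,2)&7{:}3&8&7\\
9&PSL(2,8),\ P\Gamma L(2,8)&A_9,\ S_9&A_9&P\Gamma L(2,8)&120&7
\end{array}
\end{equation}

\section{The group of forced symmetries}
We first describe $G^*$ combinatorially. Some care is needed, because $a_{iR}=1/|R|$ throughout $\A_G$ whenever $G_R$ is transitive on $R$. So quasi-values need not separate the orbits on $X$.

\begin{lemma}\label{galois}
$G^*$ consists of the permutations that preserve every $G$-orbit on $X$. Hence, for $G\leq H$, we have $\A_G=\A_H$ if and only if $G\approx H$. Moreover, $G^*$ is the full symmetry group of some $\varphi\in\A_G$.
\end{lemma}
\begin{proof}
A permutation preserving the orbits clearly lies in $G^*$. Conversely, let $\sigma\in G^*$ and $(i,R)\in X$.

Suppose that some $j\in R$ lies outside $G_R\cdot i$. Starting from the Shapley value, add $1/|G_R\cdot i|$ on the orbit of $(i,R)$ and subtract $1/|G_R\cdot j|$ on the orbit of $(j,R)$. The result lies in $\A_G$ and exceeds the Shapley value exactly on the orbit of $(i,R)$. So $\sigma$ preserves this orbit.

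Suppose now that $G_R$ is transitive on $R$. It suffices to show that $\sigma R\in G\cdot R$. If there is $j\notin R$ such that $G_{R\cup\{j\}}$ is intransitive on $R\cup\{j\}$, we apply the first case to $(j,R\cup\{j\})$. Otherwise, every set obtained from $R$ by exchanging one player lies in $G\cdot R$. The same then holds for all members of $G\cdot R$, so this orbit contains all sets of size $|R|$.

Finally, each $\sigma\notin G^*$ is a symmetry only on a proper affine subspace of $\A_G$. Finitely many such subspaces do not cover $\A_G$. $\square$
\end{proof}

Thus $G$ is the full symmetry group of a quasi-value if and only if $G=G^*$.

\begin{theorem}\label{primitive}
A primitive group $G\leq S_n$ is the full symmetry group of a quasi-value, with exactly the following exceptions:
\begin{itemize}
\item $n>3$, $G=A_n$ and $G^*=S_n$;
\item $n=6$, $G=PGL(2,5)$ and $G^*=S_6$;
\item $n=9$, $G=PSL(2,8)$ and $G^*=P\Gamma L(2,8)$;
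\item $n=10$, $G=PGL(2,9)$ and $G^*=P\Gamma L(2,9)$.
\end{itemize}
\end{theorem}
\begin{proof}
Transitive groups $J<L$ satisfy $J\approx L$ if and only if $J_i\sim L_i$ on the points other than $i$. For the four pairs in the statement, this holds by Theorem~\ref{equivalent}. It remains to exclude the other pairs of that theorem.

In the following cases, $J_i$ and $L_i$ have different orbits on sets of size at most two: $A_3<S_3$, $C_5<D_{10}$, $AGL(1,5)<S_5$, and $AGL(1,q)<A\Gamma L(1,q)$ for $q=8,9$. The point stabilizer of $AGL(3,2)$ has an orbit of $28$ triples, while that of $A\Gamma L(1,8)$ has order $21$. The point stabilizer of $P\Gamma L(2,8)$ has order $168$, so it is not transitive on the $70$ quadruples.

Finally, consider $\{e_1,e_2,-e_1-e_2,e_1-e_2\}\subseteq\F_3^2$. The first three vectors form its only triple with zero sum, and their odd permutations negate the fourth vector. So the set has a stabilizer of order $3$ in $GL(2,3)$. Its orbit has length $16$, which does not divide $|SL(2,3)|=24$. $\square$
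\end{proof}

We turn to arbitrary groups. If $G$ is maximal in $H$, then $H$ induces a primitive group $\overline H$ on the cosets $H/G$.

\begin{theorem}\label{step}
Let $G$ be a maximal subgroup of $H\leq S_\Omega$ with $\A_G=\A_H$. Then one of the following holds:
\begin{itemize}
\item $\overline H$ is an affine group of degree $2^d$ or $3^d$.
\item $\overline H$ has degree $6^d$ and socle $A_6^d$, in which a point stabilizer is $A_5^d$. Moreover, $H$ has a block $\Delta$ of six players with $G_\Delta^\Delta=PGL(2,5)$ and $H_\Delta^\Delta=S_6$.
\end{itemize}
\end{theorem}
\begin{proof}
By Lemma~\ref{galois} we have $G\approx H$, so Theorem~\ref{classification} of the Appendix applies. Its affine case is our first alternative. In the other case, there is a block $\Delta$ in the action on an invariant partition, on which $G$ and $H$ induce an exceptional pair $J<L$. Since $J\approx L$, Theorem~\ref{primitive} leaves only the second row of (\ref{table}).

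Suppose that the six parts in $\Delta$ have at least two players each. Colour them by $0,1,2$, using each colour twice. Choose a coalition in their union that meets each part in as many players as its colour. Its stabilizer preserves $\Delta$ and the colouring. By (\ref{dedekind}), $J$ is transitive on the $90$ such colourings. This is impossible, as $|J|=120$. So the parts are single players. $\square$
\end{proof}

\begin{theorem}\label{main}
For every $G\leq S_\Omega$, the index $|G^*:G|$ has the form $2^a3^b$. The composition factors of $G^*$ arise from those of $G$ by adding copies of $C_2$ and $C_3$ and replacing some copies of $A_5$ with $A_6$. A replacement can occur only if $G$ induces $PGL(2,5)$ on a block of six players. In particular, $G^*$ is solvable if $G$ is.
\end{theorem}
\begin{proof}
Take a chain $G=G_0<\dots<G_t=G^*$ with each group maximal in the next. Theorem~\ref{step} applies to every step. The kernel of the action on $G_{j+1}/G_j$ lies in $G_j$, and $\overline{G}_{j+1}$ is the product of its socle and $\overline{G}_j$. So an affine step adds $d$ factors $C_2$ or $C_3$, and a step of the second kind replaces $d$ factors $A_5$ with $A_6$. In the latter case, $G_\Delta^\Delta\leq PGL(2,5)$ and $G_\Delta^\Delta\approx S_6$, so $G_\Delta^\Delta=PGL(2,5)$ by Theorem~\ref{primitive}. $\square$
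\end{proof}

\section{Consequences}
\subsection{Examples}
{\bf Example 1.} (All indices)
For groups acting on disjoint sets of players, Lemma~\ref{galois} gives $(G_1\times G_2)^*=G_1^*\times G_2^*$. So $G=A_4^a\times PSL(2,8)^b$, acting on $4a+9b$ players, has $|G^*:G|=2^a3^b$.

\bigskip\noindent
{\bf Example 2.} (Minimal steps)
If $J\approx L$ and $Q\leq S_d$, then $J^d\approx L^d$, and hence $J\wr Q\approx L\wr Q$ in the imprimitive action. The same holds for $\sim$. The subgroup $PGL(2,5)\wr S_d$ is maximal in $S_6\wr S_d$, so the second case of Theorem~\ref{step} occurs for every $d$. In the same way, each row of (\ref{table}) occurs for every $d$ in Theorem~\ref{classification}.

Every primitive affine group $V\rtimes Q$ over $\F_p$, with $p=2$ or $3$, occurs in Theorem~\ref{step} as well. Let $(J,L)$ be $(A_4,S_4)$ if $p=2$, and $(PSL(2,8),P\Gamma L(2,8))$ if $p=3$. Let $Q$ act regularly and put $H=L\wr Q$. The irreducible module $V$ is a quotient of $\F_p[Q]$, so there are surjections
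$$H\to\F_p[Q]\rtimes Q\to V\rtimes Q.$$
The preimage $G$ of $Q$ contains $J\wr Q$. Hence $G\approx H$ and $\overline H=V\rtimes Q$.

\bigskip\noindent
{\bf Example 3.} (Two castes)
A hidden symmetry need not come from a single orbit. Let $H=A\Gamma L(1,8)^2$ act on two castes of eight players, and let $G$ consist of the pairs that involve the same field automorphism. On each caste $G$ induces $A\Gamma L(1,8)$, which has no hidden symmetries. Since $AGL(1,8)\sim A\Gamma L(1,8)$, every set stabilizer in $A\Gamma L(1,8)$ involves all three field automorphisms. Applying this to the caste without the marked player, we get $H=GH_x$ for all $x\in X$. So $G^*=H$, and the index is $3$.

\subsection{Symmetries of games and colourings}
Groups $G\leq H$ fix the same games if and only if $G\sim H$. They fix the same functions of $n$ variables with $k$ states each if and only if they have the same orbits on $k$-colourings of $\Omega$. This is the equivalence studied in~\cite{HMPW}. The primes allowed for quasi-values lie strictly between those for $k=2$ and $k=3$.

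\begin{proposition}
Let $G\leq H\leq S_\Omega$. If $G\sim H$, then $|H:G|$ has no prime divisor other than $2$, $3$ and $5$. If $G$ and $H$ have the same orbits on $k$-colourings for some $k\geq3$, then $|H:G|$ is a power of $2$.
\end{proposition}
\begin{proof}
We may assume that $G$ is maximal in $H$. The first claim follows from Theorem~\ref{classification}. For the second, we may take $k=3$. Pointed coalitions are special $3$-colourings, so Theorem~\ref{step} applies. Its second case is excluded by the $90$ colourings used in its proof. Degree $3^d$ is excluded by Lemma~\ref{abelian}(b) below. $\square$
\end{proof}

The pair $P\Gamma L(2,8)<A_9$ has index $120$, so all three primes are needed in the first claim.

\section{Appendix}
The aim of this section is the following classification.

\begin{theorem}\label{classification}
Let $G$ be a maximal subgroup of $H\leq S_\Omega$ with $G\sim H$, and let $\overline H$ be the group induced on $H/G$. Then one of the following holds:
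\begin{itemize}
\item $\overline H$ is an affine group of degree $2^d$ or $3^d$.
\item For some row of (\ref{table}), the socle of $\overline H$ is $T^d$, and a point stabilizer in it is $U^d$. Moreover, the action of $H$ on some invariant partition of $\Omega$ has a block $\Delta$ such that $(G_\Delta^\Delta,H_\Delta^\Delta)$ is an exceptional pair from this row.
\end{itemize}
\end{theorem}

All our inductions use one construction. Given $1\neq K\leq S_\Omega$, choose a block $\Delta$ that is minimal subject to $|\Delta|\geq2$. Its images and the remaining singletons form an invariant partition $\Sigma$ with $|\Sigma|<|\Omega|$. We call it a \emph{minimal partition}, and by its \emph{blocks} we mean the images of $\Delta$. The group $L=K_\Delta^\Delta$ is primitive. The kernel $B$ of $K$ on $\Sigma$ is a subdirect product of copies of $B^\Delta\trianglelefteq L$. So every composition factor of $B$ is a composition factor of $L$.

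In the next two lemmas, either $c=2$ and $p\geq5$ is a prime, or $c=p=3$. A \emph{colouring} is a map to $\Z_c$. For $c=2$ this is the same as a subset.

\begin{lemma}\label{unbalanced}
Let $L$ be a primitive group with a composition factor $C_p$. Then there is a colouring whose $c$ colour classes are not all of the same size and whose stabilizer has order prime to $p$.
\end{lemma}
\begin{proof}
Let $m$ be the degree. Suppose first that $c=3$. A regular set gives a suitable colouring with one class empty. If there is no regular set, then by Theorem~\ref{regular} either $m\in\{3,4\}$, or $L$ lies in one of
$$AGL(1,7),\ A\Gamma L(1,8),\ AGL(2,3),\ P\Gamma L(2,8),\ A\Gamma L(2,4),\ P\Gamma L(3,4).$$
In each case there are two, three or four points whose pointwise stabilizer is a $2$-group, and two suffice for $m\leq4$. Give two of them colour $1$, the others colour $2$, and all remaining points colour $0$. The stabilizer is a $2$-group, and the class sizes are not all equal.

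Now let $c=2$. We need a set $R$ with $|R|\neq m/2$ and $p\nmid|L_R|$. If $m$ is odd, we take a regular set. The only exceptions with a factor $C_p$ are $D_{10}$, $AGL(1,5)$ and $AGL(1,7)$, where a single point works.

Let $m$ be even, and let $\mu$ be the least number of points moved by an element of order $p$. It suffices to have
\begin{equation}\label{count}
\log_2|L|\leq 4\mu/5.
\end{equation}
Indeed, there are fewer than $|L|/4$ subgroups of order $p$, and each fixes at most $2^{m-4\mu/5}$ sets. Under (\ref{count}), they fix less than a quarter of all sets, while at most half of all sets have size $m/2$.

Suppose that $L$ is affine, so $m=2^d$ with $d\geq3$. If $d\leq5$, let $R$ consist of $d-1$ affinely independent points. Its pointwise stabilizer in $AGL(d,2)$ is an extension of a $2$-group by $GL(2,2)$. As $|R|\leq4$, the order of $L_R$ has no prime divisor above $3$. If $d\geq6$, the fixed points of an element of order $p$ form a subspace of codimension at least $3$. Thus $4\mu/5\geq0.7\cdot2^d\geq d^2+d$, and (\ref{count}) holds.

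Suppose next that $A_a^k\leq L\leq S_a\wr S_k$ with $a\geq5$, acting on $k$-tuples of subsets of a fixed size. Then $m=b^k$ with $b\geq a$, and the factor $C_p$ forces $k\geq5$. Every nonidentity element moves at least $2b^{k-1}$ points. Since $\log_2|L|\leq kb\log_2b+k\log_2k\leq b^{k-1}$, (\ref{count}) holds again.

For the remaining groups, $\mu\geq m/3$ by Liebeck and Saxl~\cite{LS}. Also $|L|\leq m^{1+\log_2m}$ by Mar\'oti~\cite{Maroti}, whose only further exceptions are four simple Mathieu groups. These bounds give (\ref{count}) for $m\geq300$. If $m<300$, the socle of $L$ has at most three simple factors, so $p$ divides the order of their outer automorphism group. By the tables in~\cite[Appendix B]{DM}, the socle is then $PSL(2,q)$ on $q+1$ points, with $q\in\{32,128,243\}$. As $m$ is even, $m=244$. Here $|L|<2^{27}$, and (\ref{count}) holds. $\square$
\end{proof}

\begin{lemma}\label{abelian}
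Let $K\leq S_\Omega$.
\begin{itemize}
\item[(a)] Every homomorphism $\rho:K\to C_p$ is trivial on the stabilizer of some colouring of $\Omega$.
\item[(b)] If $K$ acts by affine maps on a nonzero $\F_p$-space $V$, then the stabilizer of some colouring of $\Omega$ is intransitive on $V$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) We use induction on $|\Omega|$ and may assume that $K\neq1$. Take a minimal partition $\Sigma$. If $\rho(B)=1$, apply the induction hypothesis to $K^\Sigma$.

Otherwise $C_p$ is a composition factor of $L$. Colour each block by a translate of the colouring from Lemma~\ref{unbalanced}, and the remaining points by $0$. Call the result $f$. The group $K_f\cap B$ has order prime to $p$, so the restriction of $\rho$ to $K_f$ factors through $K_f^\Sigma$. By induction, there is a colouring $e$ of $\Sigma$ with $\rho(K_{f,e})=1$.

Regard $e$ as a colouring of $\Omega$ and consider $f+e$. Since $c$ is prime and the class sizes of $f$ on a block are not all equal, the class sizes of $f+e$ on the block determine the value of $e$ there. So $K_{f+e}$ preserves $e$, and hence also $f$. Thus $\rho(K_{f+e})=1$.

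(b) Let $\chi$ be a nontrivial character of $V$. For $k\in K$, the function $\chi\circ k$ is a character multiplied by a $p$-th root of unity. The elements for which this character is $\chi$ form a subgroup $K_0$, on which the root of unity is a homomorphism. Apply (a) to it, obtaining a colouring $f$. The function $\sum_{k\in K_f}\chi\circ k$ is $K_f$-invariant, and $\chi$ occurs in it with coefficient $|K_0\cap K_f|\neq0$. So it is not constant. $\square$
\end{proof}

\begin{lemma}\label{local}
Let $K\leq S_\Omega$ preserve a partition, with kernel $B$ on the parts. Let $\rho$ be a homomorphism defined on $K$.
\begin{itemize}
\item[(a)] For each nonabelian simple $S\leq\rho(B)$, there is a part $\Delta$ with $S\not\leq\rho(B_{(\Delta)})$.
\item[(b)] If $\rho(K)$ is almost simple and $\rho(B)\neq1$, there is a part $\Delta$ with $\rho(K_{(\Delta)})=1$.
\end{itemize}
In both cases $\Delta$ is not a singleton.
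\end{lemma}
\begin{proof}
The groups $B_{(\Delta)}$ are normal in $B$ and have trivial intersection, so their iterated commutator is trivial. If all their images contained the perfect group $S$, so would the image of this commutator. This proves (a).

For (b), apply (a) to the socle $S$ of $\rho(K)$. The normal subgroup $\rho(B_{(\Delta)})$ of $\rho(B)$ does not contain $S$, so it is trivial. Since $[K_{(\Delta)},B]\leq B_{(\Delta)}$, the group $\rho(K_{(\Delta)})$ centralizes $S$ and is trivial too. Finally, a singleton has $B_{(\Delta)}=B$. $\square$
\end{proof}

\begin{lemma}\label{simple}
Let $\rho$ map a permutation group $K$ onto a group $Q$.
\begin{itemize}
\item[(a)] If $Q$ is almost simple with socle $S$, then $S\not\leq\rho(K_F)$ for some set $F$.
\item[(b)] Let $p=5$ and let $Q$ be $AGL(1,5)$ or almost simple with socle $A_5$ or $A_6$. Alternatively, let $p=7$ and let $Q$ be $C_7$, $7{:}3$, or almost simple with socle $GL(3,2)$, $PSL(2,8)$ or $A_9$. Then $p\nmid|\rho(K_F)|$ for some set $F$.
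\end{itemize}
\end{lemma}
\begin{proof}
Babai~\cite[Theorem 1.3]{Babai} proved that an epimorphism from a finite permutation group onto a nonabelian simple group maps some set stabilizer onto a proper subgroup. Applying this to $\rho^{-1}(S)$ gives (a).

In (b), if $Q$ is solvable, apply Lemma~\ref{abelian}(a) to the preimage of its normal Sylow $p$-subgroup. Otherwise take a minimal partition and use induction on the degree. If $\rho(B)=1$, pass to $K^\Sigma$. If not, Lemma~\ref{local}(b) gives a block $\Delta$ such that the restriction of $\rho$ to $K_\Delta$ factors through $L=K_\Delta^\Delta$. The socle of $Q$ is a composition factor of $L$.

For nonempty $F\subseteq\Delta$ we have $K_F\leq K_\Delta$, so a regular set of $L$ will do. If there is none, then by Theorem~\ref{regular} the degree of $L$ is $5$, $6$, $10$ or $16$ for $p=5$, and $7$, $8$ or $9$ for $p=7$. In all these groups an element of order $p$ fixes at most two points. We take any triple as $F$. $\square$
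\end{proof}

\medskip\noindent
\emph{Proof of Theorem~\ref{classification}.}
Put $Y=H/G$, and let bars denote images in $S_Y$. Every set stabilizer $H_R$ is transitive on $Y$. If $\overline H$ is affine, its characteristic is therefore $2$ or $3$, by Lemma~\ref{abelian}(b). So assume that the minimal normal subgroups of $\overline H$ are nonabelian.

Take a minimal partition $\Sigma$ for $H$, with kernel $B$. If $\overline B=1$, we apply induction on $|\Omega|$ to $G^\Sigma<H^\Sigma$. Otherwise $\overline B$ contains a minimal normal subgroup $N=T_1\times\dots\times T_d$ of $\overline H$, with all $T_j$ isomorphic to a simple group $T$.

\medskip\noindent
\emph{Step 1: Visible factors.}
Say that $T_j$ is \emph{visible} at a block $\Delta$ if $T_j\not\leq\overline{B_{(\Delta)}}$, and let $N[\Delta]$ be the product of the visible factors. By Lemma~\ref{local}(a), each factor is visible at some block. The group $N\cap\overline{B_{(\Delta)}}$ is normal in $N$, so it is the product of the factors not visible at $\Delta$. The group $H_\Delta$ normalizes $N[\Delta]$, and
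\begin{equation}\label{central}
\big[\,\overline{H_{(\Delta)}},N[\Delta]\,\big]\leq\overline{B_{(\Delta)}}\cap N[\Delta]=1.
\end{equation}

Fix a block $\Delta$ at which $T_1$ is visible, and put $L=H_\Delta^\Delta$, $J=G_\Delta^\Delta$ and $P=L^\infty$. Then $J\sim L$. By (\ref{central}), $L$ acts on $N[\Delta]$. Since $N\leq\overline B$, it induces all inner automorphisms, and hence so does $P$. Also, $N[\Delta]$ embeds as a normal subgroup of $\overline B/\overline{B_{(\Delta)}}$, which is a quotient of $B^\Delta\trianglelefteq L$. So the visible factors are composition factors of $L$, counted with multiplicity.

Let $M=N\cap\overline G$, with projections $M_j\leq T_j$. The group $\overline G$ permutes the factors transitively. As $G$ is maximal, no $\overline G$-invariant subgroup lies strictly between $M$ and $N$. Hence $\prod_j M_j$ equals $M$ or $N$. A subdirect product of nonabelian simple groups is a product of diagonal subgroups, so there are three cases:
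\begin{itemize}
\item the \emph{product case}, where $M=\prod_j M_j$ and $1<M_1<T_1$;
\item the \emph{regular case}, where $M=1$;
\item the \emph{diagonal case}, where, after renumbering, the projection of $M$ to $T_1\times T_2$ is the graph of an isomorphism.
\end{itemize}
We show that the first case gives the theorem and that the other two do not occur.

\medskip\noindent
\emph{Step 2: The product case.}
The normalizer of $M$ in $N$ is proper and $\overline G$-invariant, so $M_1$ is self-normalizing in $T_1$. Every inner automorphism of $T_1$ induced by an element of $G$ preserves $M_1$, and so comes from $M_1$. By Step 1, this rules out $P\leq J$. Thus $(J,L)$ is an exceptional pair, and $T$ is the group in its row of (\ref{table}). According to the row, $M_1$ contains $D_{10}$, $PSL(2,5)$, $C_7$ or $PSL(2,8)$. The only proper self-normalizing overgroup of this group in $T$ is $U$. So $M\cong U^d$. Since $N$ is not regular, it is the socle of $\overline H$.

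\medskip\noindent
\emph{Step 3: The other cases, when $L$ has a regular set $R_0$.}
For any block $\Delta'$,
\begin{equation}\label{two}
H_{(\Delta\cup\Delta')}\text{ has at most two orbits on }Y.
\end{equation}
Indeed, choose a regular set in each of these one or two blocks. The stabilizer of their union contains $H_{(\Delta\cup\Delta')}$ with index at most $2$.

In the diagonal case, let $T_2$ be visible at $\Delta'$. By (\ref{central}), $H_{(\Delta\cup\Delta')}$ centralizes $T_1\times T_2$. So the projection of the stabilizer $N_y$ to $T_1\times T_2$ is constant as $y$ runs over an orbit of this group. This projection takes $|T|$ values on $Y$, contradicting (\ref{two}).

In the regular case, let $Z$ be the set of orbits of $T_2\times\dots\times T_d$ on $Y$. The group $T_1$ is regular on $Z$, and $K=H_{(\Delta)}=H_{R_0}$ acts transitively on $Z$ and centralizes it. This action is therefore a homomorphism $\rho$ of $K$ onto a regular group isomorphic to $T$. If $\rho(K\cap B)\neq1$, Lemma~\ref{local}(b) gives a block $\Delta'$ such that $H_{(\Delta\cup\Delta')}$ is trivial on $Z$, contradicting (\ref{two}).

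So $\rho$ factors through $K^\Sigma$. By Lemma~\ref{simple}(a), there is $E\subseteq\Sigma$ such that $K_E$ is intransitive on $Z$. As $K$ fixes $\Delta$, we may assume that $\Delta\notin E$. The set $R_0\cup\bigcup E$ splits no part other than $\Delta$, so its stabilizer in $H$ is $K_E$. This contradicts the transitivity of set stabilizers on $Y$.

\medskip\noindent
\emph{Step 4: The other cases, when $L$ has no regular set.}
By (R), exactly one factor is visible at each block, and every nonsolvable subnormal subgroup of $L$ contains $P$. Let $\alpha$ denote the action of $L$, and of $H_\Delta$, on $T_1$. Then $\alpha(P)=\Inn T_1$. Call $P$ \emph{special} if it is $A_5$, $A_6$, $AGL(3,2)$ or $A_9$, of degree $5$, $6$, $8$ or $9$ respectively. In this case let $p$ be the prime from (\ref{table}).

Call a subgroup of $\alpha(L)$ \emph{large} if it equals $\alpha(J')$ for some $J'\leq L'$ with $J'\sim L'$ and $P\leq L'\leq L$. These groups $L'$ are primitive by (R), so Theorem~\ref{equivalent} gives the following.
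\begin{itemize}
\item If $P$ is not special, every large group contains $\Inn T_1$.
\item If $P$ is special, every large group is one of the groups $Q$ in Lemma~\ref{simple}(b), and its order is divisible by $p$.
\end{itemize}

\emph{The regular case.} We first note that
\begin{equation}\label{large}
\alpha(G_{\Delta,E})\text{ is large for every }E\subseteq\Sigma.
\end{equation}
To see this, assume that $\Delta\notin E$. The group $H_{\Delta,E}$ contains $B$, so the group it induces on $\Delta$ contains $P$. Applying (\ref{dedekind}) to the sets $R\cup\bigcup E$ with $\emptyset\neq R\subsetneq\Delta$ gives $G_{\Delta,E}^\Delta\sim H_{\Delta,E}^\Delta$.

Next we show that $\alpha(G\cap B)=1$. The centralizer of $N$ in $\overline B$ is trivial. Otherwise it would contain a second minimal normal subgroup of $\overline H$. As $H$ is transitive on the blocks, that subgroup would also have a factor visible at $\Delta$, and $L$ would have two nonabelian composition factors. Moreover, $B$ normalizes every $T_j$, since $T_j=N[\Delta']$ for some block $\Delta'$. So $\overline B/N$ embeds in $(\alpha(L)/\Inn T_1)^d$. This group is solvable, and it is a $2$-group if $P$ is special.

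Since $M=1$, the image of $G\cap B$ in $\overline H$ embeds in $\overline B/N$. Thus $\alpha(G\cap B)$ is a solvable normal subgroup of the large group $\alpha(G_\Delta)$, and a $2$-group if $P$ is special. By the description of large groups, it is trivial.

Hence $\alpha$ maps the permutation group $G_\Delta^\Sigma$ onto a large group. By Lemma~\ref{simple}, the image of some set stabilizer is not large. This contradicts (\ref{large}).

\emph{The diagonal case.} Let $T_2$ be visible at $\Delta'$, so that $\Delta'\neq\Delta$. Put $m=|\Delta|\geq5$. Choose $F\subseteq\Delta'$ of size $2$, or of size $3$ if $m=9$. Put $H'=H_{\Delta,\Delta',F}$ and $G'=G\cap H'$.

Consider a set of this size in $\Delta$. Its stabilizer in $P$ does not map onto $T$: by (R), either $P$ is simple and the stabilizer is proper, or $P$ is affine and the linear parts of the stabilizer fix a nonzero vector. As $L/P$ is solvable, its stabilizer in $L$ does not induce all inner automorphisms either. If $P$ is special, this stabilizer has order prime to $p$, because elements of order $p$ fix fewer than $|F|$ points. By conjugation, the same statements hold for the action of $H_{\Delta',F}$ on $T_2$. The group $G'$ preserves the diagonal in $T_1\times T_2$, so its actions on $T_1$ and $T_2$ are isomorphic. Hence $\alpha(G')$ is not large.

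On the other hand, $H'$ contains $B_{(\Delta')}$, whose image in $\overline H$ contains $T_1$. So $B_{(\Delta')}$ induces on $\Delta$ a nonsolvable subnormal subgroup of $L$, and therefore $P\leq H'^{\Delta}$. Let $\emptyset\neq R\subsetneq\Delta$. Since $|F|\neq m/2$, one of $F$ and $\Delta'\setminus F$ differs from $R$ in size. Its union with $R$ has stabilizer $H'_R$ in $H$. By (\ref{dedekind}), $G'^{\Delta}\sim H'^{\Delta}$. Thus $\alpha(G')$ is large, a contradiction. $\square$

\end{document}
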